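# Guards That Compute: Optimal Play in One-Heap Nim Against a Random Opponent Is Turing-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batz, Biskup, Katoen, and Winkler synthesize strategies for probabilistic programs by strengthening guards. Their leading loop example is Nim with moves $\{1,2,3\}$ against a uniformly random opponent, and its optimal guards are congruences. We ask whether this persists for other finite move sets, as it does against a perfect opponent. It does not. From any Turing machine we construct a finite move set whose unique optimal moves, along an arithmetic progression of heap sizes, report the machine's run. The same set works against every opponent who makes a uniformly random move with a fixed probability $\eta>0$ and otherwise plays perfectly. Hence it is undecidable whether optimal Presburger guards exist. For one fixed move set, no optimal guards can be evaluated in time polynomial in the bit length of the heap size. We also prove that congruence guards do suffice against the fully random opponent if the classically lost positions are the multiples of some $m\ge3$. All results concern exact optimality.

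## 1 Introduction

A *determinization* of a nondeterministic probabilistic program is a strategy written as a program: its guards have been strengthened until no choice is left. Batz, Biskup, Katoen, and Winkler [2] derive determinizations from quantitative loop invariants. Their showcase is the loop in Figure 1 with $A=\{1,2,3\}$.

```
while x < N -> {
    if turn = 1 -> { x := unif(x + b : b in A) }
    [] turn = 2 -> { choose a in A;  x := x + a };
    turn := 3 - turn
}
```

*Figure 1. The program $C_A$. The `choose` statement abbreviates a guarded choice with one `true` guard for each $a\in A$.*

Two players alternately remove tokens from a heap of size $N$, and whoever removes the last token, or tries to remove too many, loses. Player 1 moves at random, and the moves of player 2 are to be synthesized. The guards obtained in [2] inspect only $N-x$ modulo $4$.

Such guards are what one expects. One-heap games with a finite move set are known as *subtraction games*, and against a perfect opponent each has an ultimately periodic optimal strategy [4]. This suggests the question:

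> *If $\{1,2,3\}$ is replaced by another finite set $A$, can the optimal guards of $C_A$ still be written with congruences? If not, how complicated must they be?*

***Playing On in a Lost Position.*** Against a perfect opponent, all moves from a lost position are equally bad. Against a fallible one, the best move maximizes the chance of a later blunder. This is the "Enough Rope" advice of [4], made quantitative. The classical periodicity argument no longer applies, because a position now carries a probability instead of a bit. We show that these probabilities can store the memory of a computer:

> *For a suitable finite set $A$, the optimal moves carry out any prescribed computation, however rarely the opponent blunders.*

***Contributions.***

- **A universality theorem.** Every stack machine, and hence every Turing machine, is simulated by optimal play in some subtraction game (Theorem 3.1). One move set works for all blunder probabilities $\eta\in(0,1]$.
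- **Limits of guard synthesis.** The existence of optimal Presburger guards is undecidable (Corollary 6.1). For a fixed move set and rational $\eta$, optimal play can be EXPTIME-complete (Corollary 6.2). For $\eta=1$, checking optimality of a *given* ultimately periodic strategy is equivalent to the Positivity problem (Corollary 6.3).
- **A class with congruence guards.** For $\eta=1$, we prove periodicity for an infinite family of move sets that contains $\{1,2,3\}$ (Theorem 7.1).

***Limitations and Assumptions.*** Variables range over $\mathbb N$. Our move sets are large, and the losing probabilities in our games decay exponentially with the heap size. So does the difference between the two moves that report the computation. We make no hardness claim about approximately optimal play, or about meeting explicitly given thresholds.

***Paper Structure.*** Section 2 defines the games, and Section 3 states the main theorem and outlines its proof. Sections 4 and 5 carry out the proof. Section 6 draws the consequences for guards, and Section 7 contains the positive result. Sections 8 and 9 cover related work and open questions.

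## 2 Nim Programs and Their Optimal Strategies

### 2.1 Opponents and Values

Fix a finite nonempty set $A$ of positive integers. The *position* of a state of $C_A$ is $n=N-x-1$. A move $a\in A$ leads to $n-a$ and is *legal* if $a\le n$. A player who has no legal move, or who makes an illegal one, loses. We call player 2 the *controller*.

We treat a family of opponents. With probability $\eta\in(0,1]$ the opponent moves uniformly at random, and otherwise makes a best move. There are two conventions for the random move:

- a *blind* opponent draws from all of $A$, and we put $\kappa(n)=|A|$;
- a *law-abiding* opponent draws from the legal moves, and we put $\kappa(n)=\max\{1,|A\cap[1,n]|\}$.

In both cases $\kappa$ is nondecreasing and at most $|A|$. All intervals in this paper, except in Section 4 and for $\eta$, consist of integers.

Let $L(n)$ be the controller's least losing probability when the controller moves at $n$. Let $M(n)$ be that probability when the opponent moves at $n$. With $L(n)=0$ and $M(n)=1$ for $n<0$, backward induction gives, for $n\ge0$,

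$$
L(n)=\min_{a\in A}M(n-a),\qquad
M(n)=(1-\eta)\max_{b\in A}L(n-b)+\frac{\eta}{\kappa(n)}\sum_{b\in A}L(n-b).\tag{1}
$$

The program $C_A$ has a blind opponent with $\eta=1$. In the notation of [2], $\mathsf{awp}[\![C_A]\!]([\mathit{turn}=2])$ equals $1-L(N-x-1)$ on states with $\mathit{turn}=2$ and $x<N$.

Let $P\subseteq\mathbb N$ be the set of classically lost positions. It is the unique set such that $n\in P$ iff no move leads from $n$ into $P$.

**Lemma 2.1.** *For $n\ge0$, we have $L(n)>0$ iff $n\in P$, and $M(n)>0$ iff $n\notin P$.*

*Proof.* By induction on $n$. We have $M(n)>0$ iff some move leads into $P$. We have $L(n)>0$ iff every move is illegal or leads outside $P$. ∎

Call the elements of $P$ that are one move away from $n$ the *replies* at $n$. Only replies contribute to $M(n)$. With $\mu=1-\eta+\eta/|A|$, we get

$$
M(n)\ \ge\ \mu\,L(n')\qquad\text{for every reply } n' \text{ at } n.\tag{2}
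$$

### 2.2 Strategies and Determinizations

A move is *optimal* at $n$ if it attains the minimum in (1). A *strategy* is a map $\sigma\colon\mathbb N\to A$. By induction on $n$, it attains $L$ at all positions iff all its moves are optimal, and then we call it *optimal*. Likewise, a determinization of $C_A$ is *optimal* if it attains the maximal winning probability from all initial states.

**Lemma 2.2.** *$C_A$ has an optimal determinization with Presburger-definable guards iff there is an ultimately periodic optimal strategy.*

*Proof.* An ultimately periodic condition on $N-x-1$ is Presburger-definable. Conversely, let $\sigma(n)$ be the move of an optimal determinization at $x=0$, $N=n+1$, $\mathit{turn}=2$. This move is optimal at $n$. Presburger-definable subsets of $\mathbb N$ are ultimately periodic, so $\sigma$ is too. ∎

## 3 A Bird's Eye View: Computing with Blunders

### 3.1 The Main Theorem

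A *stack machine* has a finite control and finitely many binary stacks, which are initially empty. In each step it reads its control state and the top of each stack. It then deterministically changes state and performs at most one push or pop on each stack. Some control states are *marked*. The machine *halts* if it enters a designated state in which nothing changes any more. Stack machines simulate Turing machines with linear overhead.

**Theorem 3.1.** *From a stack machine $X$ one can compute a finite set $A$, positive integers $n_0,p$, and distinct moves $a,a'\in A$ such that, for every $\eta\in(0,1]$ and both conventions:*

1. *For every $t\ge0$, the only optimal move at $n_0+pt$ is $a$ if $X$ is in a marked state after $t$ steps, and $a'$ otherwise.*
2. *If $X$ halts, then there is an ultimately periodic optimal strategy.*

### 3.2 First Step: Rectified Recurrences

Write $y^+$ for the componentwise maximum of $y$ and $0$. A *rectified recurrence* is given by $W\in\mathbb Z^{d\times d}$ and $v\in\mathbb Z^d$ through

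$$
y_0=v,\qquad y_{t+1}=W\,y_t^{+}.
$$

The signs in such a sequence can report the run of a stack machine. This step uses a known encoding (Section 4).

### 3.3 Second Step: Wiring a Recurrence into a Set of Integers

We choose $A$ such that $P$ consists of short runs $tm+[0,w]$, whose members we call *cells*. The losing probabilities in the cells of one run encode one vector $y_t^+$. The controller's move supplies a minimum, and the opponent's random move supplies a sum.

The difficulty is that there is nothing to program except $A$. Every move is available to both players at every position. A move added to connect two cells therefore also creates many unintended options for the controller. We use three kinds of moves:

- *Short moves* wire a few designated positions, called *ports*, to prescribed sets of cells.
- *Long moves* give the opponent a shortcut to the previous run from almost every position other than a port. The shortcut leaves fewer turns in which to blunder, so the controller avoids these positions.
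- *One extra move* closes a remaining loophole after the first two rounds. Until then, the loophole loads the initial vector.

## 4 From Stack Machines to Rectified Recurrences

**Lemma 4.1.** *From a stack machine $X$ one can compute a rectified recurrence such that $y_{4t}(1)>0$ if $X$ is in a marked state after $t$ steps, and $y_{4t}(1)<0$ otherwise. If $X$ halts, the sequence of sign vectors of $y_t$ is ultimately periodic.*

*Proof.* Following Siegelmann and Sontag [13], encode a stack $s_1\dots s_l$, top first, by $\xi=\sum_i(2s_i+1)4^{-i}$. Then $\xi=0$ for the empty stack, $\xi\in[\frac14,\frac12)$ if the top is $0$, and $\xi\in[\frac34,1)$ if the top is $1$. Pushing $s$ gives $(\xi+2s+1)/4$, and popping $s$ gives $4\xi-2s-1$.

Let $X$ have $h$ stacks. A *case* $\delta$ consists of a control state and, for each stack, its top symbol or the fact that it is empty. It determines the next state and an affine update $g_{\delta,k}$ of the $k$-th code $\xi_k$.

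We use four layers of coordinates. Each layer is a linear function of the positive part of the preceding one, cyclically, and only one layer is nonzero at any time. Each layer contains a coordinate with value $1$, so affine functions are available. The other coordinates are as follows.

- *Layer 0* holds the indicators of the control states and the codes $\xi_k$. It also holds coordinate 1, which is twice the sum of the marked indicators, minus $1$.
- *Layer 1* copies the indicators and codes, and holds $4\xi_k-j$ for $j=0,1,2,3$. The quantity $(4\xi_k)^+-(4\xi_k-1)^+$ indicates that stack $k$ is nonempty, and $(4\xi_k-2)^+-(4\xi_k-3)^+$ indicates that its top is $1$.
- *Layer 2* copies the codes. For each $\delta$ it holds the sum of the $h+1$ indicators that define $\delta$, minus $h$. The positive part $\chi_\delta$ of this number indicates the current case.
- *Layer 3* holds all $\chi_\delta$ and all $g_{\delta,k}(\xi_k)-4(1-\chi_\delta)$. The positive part of the latter is the new code if $\chi_\delta=1$, and $0$ otherwise.

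The next layer 0 is obtained by summing over cases. Let $v$ hold the initial configuration in layer 0 and zeros elsewhere. If $X$ halts, the resulting sequence ultimately has period $4$.

All weights lie in $\frac14\mathbb Z$. Multiplying them by $4$ multiplies $y_t$ by $4^t$ and preserves all signs. ∎

## 5 From Rectified Recurrences to Move Sets

Fix a rectified recurrence $(W,v)$ of dimension $d\ge1$.

### 5.1 The Construction

***Cells.*** Extend $W$ by a *seed* column $\mathsf s$ and an *origin* column $\mathsf o$:

$$
W_{i\mathsf s}=-v(i),\qquad W_{i\mathsf o}=v(i)-\sum_{j=1}^dW_{ij}.
$$

Every row now sums to zero over $J=\{\mathsf s,\mathsf o,1,\dots,d\}$. Let $H\ge1$ be an integer bounding the absolute values of all entries, and put

$$
w=2H(d+2),\qquad u=w+1,\qquad m=40u^3.
$$

The *cells* are $0,\dots,w$. Split $[1,w]$ into consecutive groups $G_{\mathsf s},G_{\mathsf o},G_1,\dots,G_d$ of size $2H$, in this order. Write $G_j[k]$ for the first $k$ cells of $G_j$.

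***Ports.*** There are $d+2$ ports $e$. Each has an offset $r_e$, a set $I_e$ of cells from which it can be entered, and a set $R_e$ of cells to which it leads.

| $e$ | $r_e$ | $I_e$ | $R_e$ |
|---|---|---|---|
| $\mathsf{top}$ | $4u$ | $\{0\}$ | $[0,w]$ |
| $\mathsf{off}$ | $6u$ | $[1,w]$ | $\{0\}\cup\bigcup_{j\in J}G_j[H]$ |
| $\mathsf{on}_i$ for $1\le i\le d$ | $(2i+6)u$ | $G_i$ | $\{0\}\cup\bigcup_{j\in J}G_j[H+W_{ij}]$ |

Every $R_e$ contains $0$ and at least one other cell.

***Moves.*** Let $U=[u,m-u]$. We *reserve* the intervals

$$
B_e=[r_e-w,\ r_e],\qquad B'_e=[m-r_e,\ m-r_e+w],\qquad D=[m-2u+1,\ m-u-1].
$$

Since $u\ge2d+5$, all offsets are at most $2u^2$. Hence the reserved intervals are pairwise disjoint and non-adjacent, and they lie in $U$ without containing its endpoints. Define

$$
\begin{aligned}
S&=\{\text{unreserved points of }U\}\ \cup\ \bigcup_e\{r_e-c: c\in R_e\}\ \cup\ \bigcup_e\{m+c-r_e: c\in I_e\},\\
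Y&=[u,\ m-2u+1+2H]\setminus\bigcup_eB_e,\\
A&=S\ \cup\ (m+Y)\ \cup\ \{3m-u\}.
\end{aligned}
$$

The elements of $S$ are the short moves, and those of $m+Y$ are the long moves. Every move has its residue modulo $m$ in $U$.

We have $|S|\ge m-(2d+7)u\ge m/2$ and $|A|\le2m$. Thus $\theta=u/|S|$ satisfies $\theta^3\le 1/(5m^2)<1/|A|^2$. Put $\lambda=1-\eta+\eta\theta<1$. Convexity of $z\mapsto z^{3/2}$ gives

$$
\lambda^{3/2}\ \le\ 1-\eta+\eta\,\theta^{3/2}\ <\ \mu.\tag{3}
$$

This is the only size condition we need, and it holds for every $\eta\in(0,1]$.

### 5.2 Where the Moves Lead

*Block* $t$ is the interval $[tm,tm+m-1]$. A position $tm+r$ with $r\in[u,m-1]$ is a *gap position* with *offset* $r$. Call the offset *late* if $r>m-u+2H$.

**Lemma 5.1.** *We have $P=\{tm+c: t\ge0,\ 0\le c\le w\}$. Moreover, for a gap position $tm+r$:*

1. *There is a reply in block $t$, by a short move that depends only on $r$.*
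2. *If $r=r_e$, the replies are exactly the positions $tm+c$ with $c\in R_e$.*
3. *If $r\ge m-u$, there is exactly one reply in block $t$, and for $t\ge2$ there is a reply in block $t-2$.*
4. *For $t\ge1$, there is a reply in block $t-1$ iff $r$ is neither a port offset nor late.*

*Proof.* No move connects two positions of the claimed set, because all moves have residues in $U$. From $tm+r$, the moves into that set lead to

- $tm+c$, if $r-c\in S$;
- $(t-1)m+c$, if $r-c\in Y$ and $t\ge1$;
- $(t-2)m+c$, if $r-c=m-u$ and $t\ge2$.

So everything depends on the *window* $[r-w,r]$, which has $u$ points.

If the window contains $u$ or $m-u$, it meets $S$. Otherwise it lies inside $U$, and it either contains an unreserved point or equals some $B_e$ or $B'_e$. In each case it meets $S$. This proves the formula for $P$ and item 1.

The window of $r_e$ is $B_e$. It meets $S$ exactly in $r_e-R_e$ and misses both $Y$ and $m-u$. This proves item 2.

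For $r\ge m-u$, the window contains $m-u$ and lies in $[m-2u+1,m-1]$, where $S$ has no other point. This proves item 3.

Finally, a window misses $Y$ iff it equals some $B_e$ or lies entirely above $\max Y=m-2u+1+2H$. The latter means that $r$ is late. This proves item 4. ∎

Now consider the controller at $(t+1)m+c$, where $c$ is a cell. A short move $a$ leads to the gap position in block $t$ with offset $m+c-a$. Every other move is illegal or leads to a gap position in an earlier block. By the definition of $S$:

- port $e$ of block $t$ is reachable iff $c\in I_e$, namely by the move $a(c,e)=m+c-r_e$;
- a late offset in block $t$ is reachable iff $c>2H$, because the smallest move is $u$.

### 5.3 Only Ports Are Optimal

Write $\ell_t(c)=L(tm+c)$ and $T_t=\max_c\ell_t(c)$. All $\ell_t(c)$ are positive. We have $\ell_0\equiv1$, since no move is legal below $u$.

**Lemma 5.2.** *For every $\eta\in(0,1]$ and both conventions:*

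1. *For $t\ge1$, we have $\ell_t(0)=T_t$ and $\mu T_{t-1}\le\ell_t(c)\le\lambda T_{t-1}$ for all cells $c$.*
2. *There are $\alpha<\beta$ such that $\ell_2(c)=\beta$ for $c\in G_{\mathsf s}$ and $\ell_2(c)=\alpha$ for $c>2H$.*
3. *For $t\ge2$, every optimal move at $(t+1)m+c$ leads to a port of block $t$. Moreover, for a number $\kappa_t$ that does not depend on $e$,*

$$
M(tm+r_e)=(1-\eta)T_t+\frac{\eta}{\kappa_t}\sum_{c'\in R_e}\ell_t(c').\tag{4}
$$

*Proof.* We prove item 1 by induction on $t$ and obtain the other items along the way.

*Block 1.* Every legal move from $m+c$ leads to a gap position in block 0. That position has a reply of value $1$, so its value is at least $1-\eta+\eta/\kappa(m-1)$. The move $u$ attains this bound: the position $m-u+c$ has exactly one reply, and $\kappa(m-u+c)=\kappa(m-1)$. Hence $\ell_1$ is constant. Its value lies between $\mu$ and $\lambda$, because $|S|\le\kappa(m-1)\le|A|$.

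Now let $t\ge1$, assume item 1 up to $t$, and consider the moves from $(t+1)m+c$.

*Ports are good.* Since $0\in R_e$ and $\ell_t(0)=T_t$, Lemma 5.1(2) yields (4) with $\kappa(tm+r_e)$ in place of $\kappa_t$. This number lies between $|S|$ and $|A|$. Therefore

$$
\mu T_t\ \le\ M(tm+r_e)\ \le\ \lambda T_t.\tag{5}
$$

Every cell can reach some port, so $\ell_{t+1}(c)\le\lambda T_t$.

*Shortcuts are bad.* Suppose that a position $n$ has a reply in a block $s\le t-1$. If $s\ge1$, then (2), the induction hypothesis, and (3) give

$$
M(n)\ \ge\ \mu^2T_{s-1}\ >\ \lambda^3T_{s-1}\ \ge\ \lambda T_t.
$$

If $s=0$, then $M(n)\ge\mu>\lambda^2\ge\lambda T_t$. So a move to $n$ is not optimal. Neither is an illegal move, whose value is $1$.

By Lemma 5.1, this rules out every move except those to ports of block $t$ and, if $t=1$, those to late offsets in block 1.

*The case $t=1$.* A position $m+r$ with $r$ late has exactly one reply, and $\kappa(m+r)=\kappa(2m-1)$. Its value is thus

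$$
\alpha=\Bigl(1-\eta+\frac{\eta}{\kappa(2m-1)}\Bigr)T_1,
$$

which lies between $\mu T_1$ and $\lambda T_1$. Port $e$ has the value $\bigl(1-\eta+\eta|R_e|/\kappa(m+r_e)\bigr)T_1$. This exceeds $\alpha$, because $|R_e|\ge2$ and $\kappa$ is nondecreasing.

Hence the cells $c>2H$ have value $\alpha$. The cells in $G_{\mathsf s}$ must use port $\mathsf{off}$, whose value we call $\beta$. Cell $0$ must use port $\mathsf{top}$, whose value is at least $\beta$ since $|R_{\mathsf{top}}|\ge|R_{\mathsf{off}}|$ and $r_{\mathsf{top}}<r_{\mathsf{off}}$. Together with (5), this proves item 2, and item 1 for block 2.

*The case $t\ge2$.* The only move of size at least $2m$ is $3m-u$, and $r_e<m-u$ for all $e$. So $\kappa(tm+r_e)$ does not depend on $e$, which proves item 3. Port $\mathsf{top}$ has the largest value because $R_{\mathsf{top}}\supseteq R_e$, and it is the only port for cell $0$. Together with (5), this proves item 1 for block $t+1$. ∎

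### 5.4 The Simulation

**Theorem 5.3.** *Let $A$ be the move set constructed from $(W,v)$. For every $\eta\in(0,1]$, both conventions, and every $t\ge0$, the optimal moves at $(t+3)m+c$ are exactly the following:*

- *$a(0,\mathsf{top})$, if $c=0$;*
- *$a(c,\mathsf{off})$, if $c\in G_{\mathsf s}\cup G_{\mathsf o}$;*
- *if $c\in G_i$ with $1\le i\le d$: the move $a(c,\mathsf{on}_i)$ if $y_t(i)>0$, the move $a(c,\mathsf{off})$ if $y_t(i)<0$, and both if $y_t(i)=0$.*

*At each gap position, there is an optimal move that depends only on its offset.*

*Proof.* The last claim follows from Lemmas 2.1 and 5.1(1). The first two items follow from Lemma 5.2(3).

For the third item, define vectors $z_t\in\mathbb Z^J$ for $t\ge2$. Let $z_2$ be $-1$ at $\mathsf s$ and $0$ elsewhere. For $t\ge3$, let $z_t$ agree with $y_{t-3}^+$ on $1,\dots,d$ and vanish on $\mathsf s,\mathsf o$. By the choice of the seed column,

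$$
\sum_{j\in J}W_{ij}\,z_t(j)=y_{t-2}(i)\qquad(t\ge2).
$$

We show by induction on $t\ge2$ that there are numbers $o_t$ and $\gamma_t>0$ with

$$
\ell_t(c)=o_t-\gamma_t\,z_t(j)\qquad\text{for all } j\in J \text{ and } c\in G_j.\tag{6}
$$

For $t=2$, take $o_2=\alpha$ and $\gamma_2=\beta-\alpha$. Given (6), put $o_{t+1}=M(tm+r_{\mathsf{off}})$ and $\gamma_{t+1}=\eta\gamma_t/\kappa_t$. The rows of the extended matrix sum to zero, so (4) yields

$$
M(tm+r_{\mathsf{on}_i})-o_{t+1}
=\frac{\eta}{\kappa_t}\sum_{j\in J}W_{ij}\bigl(o_t-\gamma_tz_t(j)\bigr)
=-\gamma_{t+1}\,y_{t-2}(i).\tag{7}
$$

By Lemma 5.2(3), a cell of $G_i$ in block $t+1$ takes the smaller of the values of $\mathsf{on}_i$ and $\mathsf{off}$. That value is $o_{t+1}-\gamma_{t+1}y_{t-2}^+(i)$. Cells of $G_{\mathsf s}\cup G_{\mathsf o}$ take the value $o_{t+1}$. This proves (6) for $t+1$, and (7) identifies the optimal moves. ∎

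*Proof of Theorem 3.1.* Apply Theorem 5.3 to the recurrence of Lemma 4.1. Pick $c\in G_1$ and put $n_0=3m+c$, $p=4m$, $a=a(c,\mathsf{on}_1)$, and $a'=a(c,\mathsf{off})$. This gives item 1. If $X$ halts, the sign vectors are ultimately periodic. Theorem 5.3 then gives an ultimately periodic choice of optimal moves from position $3m$ on. ∎

**Example 5.4 (A rotation).** Let

$$
Q=\begin{pmatrix}2&-1\\1&2\end{pmatrix},\qquad
W=\begin{pmatrix}Q&-Q\\-Q&Q\end{pmatrix},\qquad v=(1,0,-1,0).
$$

Then $y_t(1)=\operatorname{Re}(2+\mathrm i)^t$. With $H=2$ we get $u=25$ and $m=625000$. At position $625000(t+3)+9$, the only optimal move is $624809$ if $\operatorname{Re}(2+\mathrm i)^t>0$, and $624859$ otherwise. By unique factorization in $\mathbb Z[\mathrm i]$, the argument of $2+\mathrm i$ is an irrational multiple of $\pi$. So the real part never vanishes, and its sign is not ultimately periodic. △

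## 6 Consequences for Guard Synthesis

Throughout this section, either convention may be fixed.

**Corollary 6.1.** *Fix $\eta\in(0,1]$. Given $A$, it is undecidable whether there is an ultimately periodic optimal strategy. In particular, it is undecidable whether $C_A$ has an optimal determinization with Presburger guards.*

*Proof.* Given a machine $X$, let $X'$ simulate it and halt if $X$ does. After the $j$-th simulated step, $X'$ visits a marked state once and then spends at least $j$ steps in unmarked states. Apply Theorem 3.1 to $X'$.

If $X$ halts, there is an ultimately periodic optimal strategy. Otherwise, every optimal strategy plays $a$ infinitely often along $n_0+pt$, with unbounded gaps, and so is not ultimately periodic. The claim about $C_A$ follows from Lemma 2.2. ∎

Next, we determine which predicates optimal guards can be forced to compute.

**Corollary 6.2.** *Fix a rational $\eta\in(0,1]$. For $K\subseteq\{2,3,\dots\}$, the following are equivalent:*

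1. *Whether $j\in K$ can be decided in time polynomial in the number $j$.*
2. *There are a finite set $A$, a move $a$, and a polynomial $q$ with rational coefficients such that, for all $j\ge2$, the value $q(j)$ is a position, and $j\in K$ iff $a$ is optimal at $q(j)$.*

*Moreover, there are fixed $A$ and $a$ for which deciding whether $a$ is optimal at $n$, given in binary, is EXPTIME-complete. For this $A$, no optimal strategy is computable in time polynomial in $\log n$.*

*Proof.* The numbers $L(n)$ and $M(n)$ are rationals with $O(n)$ bits, and (1) computes them in time polynomial in $n$. This gives 2 ⇒ 1 and membership in EXPTIME.

For 1 ⇒ 2, we build a stack machine that runs a *clock* and a *worker* in parallel, in phases $j=2,3,\dots$.

The clock is an odometer with $k$ digits. In phase $j$, each digit is a pair of stacks holding $j$ tokens in total. Advancing a digit moves one token from its source stack to its target stack. When the source becomes empty, the two stacks swap roles and the next digit advances. A tick advances the first digit and processes all carries, and is padded to a fixed number $h$ of steps. After $j^k$ ticks the last digit overflows, every digit receives one more token, and the phase ends. Thus phase $j$ ends at a time

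$$
\tau(j)=\text{const}+h\sum_{i=2}^{j}i^k,
$$

which is a polynomial in $j$.

During phase $j$, the worker decides whether $j\in K$ and records the answer in the control state. It then clears its scratch space, increments its own copy of $j$, and waits. For large enough $k$, it finishes in time for all $j\ge2$. Mark the states whose recorded answer is positive, apply Theorem 3.1, and put $q(j)=n_0+p\,\tau(j)$.

By padding, some EXPTIME-complete language is decidable in time exponential in the input length with a linear exponent. Encode its words as numbers with binary prefix $10$. The resulting set $K$ satisfies item 1, and $j\mapsto q(j)$ is a polynomial-time reduction. The optimal move at $q(j)$ is unique, so a polynomial-time optimal strategy would put $K$ in P. This contradicts the time hierarchy theorem. ∎

The program $C_A$ always terminates and its postexpectation is bounded. The completeness theorem of [2] therefore provides an invariant from which optimal guards are obtained by comparing values. For the set $A$ of Corollary 6.2, these comparisons cannot be made in polynomial time, whatever language the invariant is written in.

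Finally, we turn from finding periodic guards to checking them. The *Positivity problem* asks whether all terms of a given integer linear recurrence sequence are nonnegative. It is a classical problem for which decision procedures are known in low order [11].

**Corollary 6.3.** *Let $\eta=1$. Deciding whether a given ultimately periodic strategy is optimal for a given $A$ is Turing-equivalent to the Positivity problem.*

*Proof.* Write a given sequence as $f^{\top}Q^tg$ with integer data. Split $Q=Q^+-Q^-$ and $g=g^+-g^-$ into nonnegative parts. Iterate the matrix

$$
\begin{pmatrix}Q^+&Q^-\\Q^-&Q^+\end{pmatrix}
$$

on $(g^+,g^-)$. All entries stay nonnegative, and the two halves differ by $Q^tg$. Add an output coordinate with initial value $0$, row $(f^\top,-f^\top)$, and zero column. At time $t+1$ it equals $f^\top Q^tg$.

Consider the strategy that follows Theorem 5.3 but always chooses $\mathsf{on}_i$ in the cells of $G_i$, and that uses precomputed optimal moves below $3m$. It is ultimately periodic, and it is optimal iff the sequence is nonnegative.

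Conversely, let $\sigma$ ultimately have period $p$. Define $L_\sigma$ and $M_\sigma$ by (1), with the minimum replaced by the move $\sigma(n)$. By induction on $n$, the strategy is optimal iff

$$
M_\sigma(n-a)-M_\sigma(n-\sigma(n))\ge0\qquad\text{for all } n\ge0,\ a\in A.
$$

For large $n$, the last $\max A$ values of $L_\sigma$ and $M_\sigma$ are updated by a rational matrix that depends only on $n\bmod p$. On each residue class, these differences thus form a computable rational linear recurrence sequence from some known point on. After clearing denominators, we are left with finitely many Positivity instances and finitely many comparisons. ∎

## 7 Move Sets That Keep Their Congruences

Our construction uses many lost positions per period. If there is only one, an arithmetic obstruction prevents the options from competing forever. Note that $P=m\mathbb N$ iff $A$ contains $1,\dots,m-1$ and no multiple of $m$. The example of [2] has $m=4$.

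**Theorem 7.1.** *Let $\eta=1$ and $P=m\mathbb N$ with $m\ge3$. Under either convention, there is an optimal strategy that ultimately has period $m$.*

*Proof.* At $n\notin m\mathbb N$, the move $n\bmod m$ is optimal. It remains to find one move that is optimal at all large multiples of $m$. Put $k=|A|$ and

$$
F_a(z)=\sum_{b\in A,\ m\mid a+b}z^{(a+b)/m}\qquad(a\in A).
$$

Each $F_a$ is nonzero, has coefficients in $\{0,1\}$, and has no constant term. Also $F_a(1)<k$, since $1$ and $2$ are moves in different residue classes. Hence $F_a(z)=k$ has a unique positive root $\rho_a$, and $\rho_a>1$.

Choose $a^*$ such that $\rho=\rho_{a^*}$ is maximal. Replacing a move $a>m$ by $a\bmod m$ divides $F_a$ by a positive power of $z$, which increases the root. So $a^*<m$, and $F_{a^*}$ contains the term $z$.

*Distinct polynomials do not tie.* Let $g\in\mathbb Z[z]$ be the primitive minimal polynomial of $\rho$. It divides $k-F_{a^*}$, which has no root of modulus below $\rho$. All roots of $g$ thus have modulus above $1$, so $|g(0)|\ge2$.

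Suppose that $\rho_a=\rho$ but $F_a\ne F_{a^*}$. Then $F_a-F_{a^*}=z^sh(z)$ with $h(0)=\pm1$. By Gauss's lemma, $g$ divides $h$ in $\mathbb Z[z]$, which contradicts $|g(0)|\ge2$. Consequently, $F_a(\rho)>k$ whenever $F_a\ne F_{a^*}$.

*The normalized values converge.* Put $V(t)=\rho^tL(tm)>0$. Let $c_{a,j}$ be $\rho^j/k$ times the coefficient of $z^j$ in $F_a$. For large $t$, (1) becomes

$$
V(t)=\min_{a\in A}\sum_{j\ge1}c_{a,j}V(t-j).\tag{8}
$$

The coefficients of $a$ sum to $F_a(\rho)/k\ge1$, and those of $a^*$ sum to $1$. Let $\Delta$ be the largest degree of any $F_a$. By (8), the minimum of $\Delta$ consecutive values of $V$ is eventually nondecreasing, and their maximum is eventually nonincreasing. Hence $V^*=\limsup_tV(t)$ is finite and positive.

Choose $t_i\to\infty$ with $V(t_i)\to V^*$. We have $V(t)\le\sum_jc_{a^*,j}V(t-j)$ and $c_{a^*,1}>0$, so $V(t_i-1)\to V^*$ as well. Repeating this argument gives $\Delta$ consecutive values that approach $V^*$. Monotonicity of the minima then implies $V(t)\to V^*$.

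The term of move $a$ in (8) therefore tends to $V^*F_a(\rho)/k$. For large $t$, only moves with $F_a=F_{a^*}$ can attain the minimum. Their terms coincide, so $a^*$ is optimal. ∎

## 8 Related Work

***Programmatic Strategy Synthesis.*** The program in Figure 1 and the notion of determinization come from [2], where only the move set $\{1,2,3\}$ is considered. Verscht et al. [14] extend that framework to several objectives. Both works start from invariants supplied by the user. Our results bound from below the complexity of any optimal guards, however they are obtained.

***Subtraction Games.*** Periodicity under perfect play is classical [4]. Aperiodic behavior under perfect play has been obtained with infinite move sets [8], and universal computation with several heaps [10]. Devlin and Trifonova [7] and Capitelli and Somma [5] study games in which both players move at random, so nothing is optimized. Dagaev and Schurov [6] let both players of Bachet's game choose among lotteries. We know of no earlier universality or undecidability result for one heap, a finite move set, and a random opponent.

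***Value Iteration and One-Counter MDPs.*** The closest earlier work is by Balaji et al. [1]. They simulate counter programs by value iteration and prove EXPTIME-completeness of optimal finite-horizon play when the MDP is part of the input. Representing signed numbers relative to a common offset, as in (6), is an idea they use and attribute to Allender et al. Lemma 4.1 is a homogeneous version of the construction of Siegelmann and Sontag [13]. Piribauer and Baier [12] prove Positivity-hardness for several problems on MDPs with a counter. Solvency games [3] have no control states, and Guilmant et al. [9] study when their optimal strategies are periodic or aperiodic.

In these MDP models, the transition probabilities of each action can be chosen freely. The new part of our proof is Section 5, which removes that freedom. The whole computation is encoded in one set of integers shared by both players, and all random moves are uniform.

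## 9 Conclusion & Future Work

The congruences in the Nim example of [2] reflect its particular move set. With other finite move sets, any fixed positive chance of a blunder turns a game that is periodic under perfect play into one whose optimal moves simulate a Turing machine.

Three questions remain. We do not know how small an aperiodic move set can be. Between Theorems 7.1 and 5.3 lies the question of how many lost positions per period are needed for aperiodicity or for universality. Finally, our proof relies on a controller who never blunders, and we do not know whether universality survives when both players do.
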